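# Sharp Kernel Conditions and Grothendieck's Constants for a Generalized Volterra Control System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which kernels can be allowed in the anticipated backward equation that Li and Han associate with a Volterra control system. The kernels may change sign, and the memory integrals are assumed to converge absolutely at almost every time. We prove that the equation is uniquely solvable for all Lipschitz data if and only if the drift kernel maps $L^\infty$ boundedly into $L^1$ and the diffusion kernel maps $L^\infty$ boundedly into $L^2$. We then find the best dimension-free mean-square stability constant in terms of these two norms. Its exponent contains Grothendieck's constants $K_G$ and $\pi/2$, and linear examples show that neither can be lowered. As an application, the maximum principle for convex control domains is extended to all state kernels that map $L^\infty$ boundedly into $L^2$.

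## 1 Introduction

Memory in a controlled system leads to anticipation in its adjoint equation. Peng and Yang [9] introduce anticipated backward stochastic differential equations as duals of delay equations. Yang and Elliott [13] allow the generator to depend on the whole future under an $L^2$ Lipschitz condition. Cheridito and Nam [3, Proposition 3.7] use an $L^1$ condition instead. Bénézet, Crépey et al. [2] apply these results to measure-valued anticipation. Wang and Zheng [12] treat backward Volterra equations under size conditions on singular Lipschitz kernels.

Li and Han [8] study a control system whose coefficients depend nonlinearly on integrals of the past. With the control suppressed, and with separate kernels in drift and diffusion, the state equation is

$$dX_t=b\big(t,X_t,(K_1X)_t\big)dt+\sigma\big(t,X_t,(K_2X)_t\big)dW_t,\qquad X_0=x.\tag{1.1}$$

Their maximum principle leads them to the equation

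$$-dy_t=h\Big(t,y_t,z_t,E^{\mathcal F_t}\big[K_1^*(a_1y)_t\big],E^{\mathcal F_t}\big[K_2^*(a_2z)_t\big]\Big)dt-z_tdW_t,\qquad y_T=\xi,\tag{1.2}$$

where

$$(K_px)_t=\int_0^tk_p(t,s)x_sds,\qquad (K_p^*z)_s=\int_s^Tk_p(t,s)z_tdt,\qquad p=1,2.$$

Lemma 3.3 of [8] states that (1.2) is uniquely solvable when $k_1=k_2=k$, $\sup_t\int_0^t|k(t,s)|ds=1$, and the Lipschitz constant is small. For such kernels, the smallness assumption can already be removed by [3].

Our aim is to find how far this lemma can be improved. Put

$$[k]_p=\sup\big\{\|Kx\|_{L^p(0,T)}:\ x:[0,T]\to[-1,1]\text{ measurable}\big\}.$$

We prove that, whenever the memory integrals are defined, (1.2) is uniquely solvable for all Lipschitz data exactly when $[k_1]_1$ and $[k_2]_2$ are finite. This criterion detects cancellation. It admits a kernel which is not integrable and whose operator is unbounded on every $L^r$, so that the conditions of [3, 8, 13] fail.

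The main result is quantitative. Let $\mu\ge0$ be a one-sided Lipschitz constant of $h$ in $y$. Let $L_0,L_1,L_2$ be its Lipschitz constants in the last three variables, and let $|a_p|\le1$ and $[k_p]_p\le\lambda_p$. Then the map $\xi\mapsto y_t$ is Lipschitz in $L^2(\Omega)$ with constant $e^\Lambda$, where

$$\Lambda=\mu T+K_GL_1\lambda_1+\frac12\Big(L_0\sqrt T+\sqrt{\frac\pi2}\,L_2\lambda_2\Big)^2\tag{1.3}$$

and $K_G$ is the real Grothendieck constant. **For every choice of the parameters, no smaller constant is valid in all dimensions.** The same holds for the map $x\mapsto X_t$ in (1.1), with $\mu$ a one-sided Lipschitz constant of $b$.

For nonnegative kernels, both $K_G$ and $\pi/2$ are replaced by $1$, as in Gronwall inequalities of Volterra type [11]. The examples for (1.3) therefore use signed kernels, together with vector-valued memory variables. When every variable is scalar, we show that $\pi/2$ still cannot be replaced by $1$, but we do not determine the best constant in that case.

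Section 2 contains the kernel estimates and the state equation. Section 3 gives the solvability criterion and the maximum principle. Section 4 constructs the linear examples.

## 2 A stochastic Volterra integral differential equation with signed kernels

Let $W$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)_{0\le t\le T}$. Conditional expectations are taken in progressively measurable versions. We write $\|\cdot\|$ for the norm of a real separable Hilbert space $\mathcal H$, which for random vectors is $L^2(\Omega)$. For an $\mathcal H$-valued function $x$, let $\|x\|_p$ be the $L^p(0,T)$ norm of $t\mapsto\|x_t\|$. Let $\mathbb L^p$ be the space of progressively measurable processes with $\|x\|_p<\infty$. Let $\mathbb S^2$ be the space of continuous adapted processes with $E\sup_t|x_t|^2<\infty$.

Kernels are real, deterministic and measurable. For $p=1,2$, with conjugate exponent $p'$, we always assume

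$$\begin{aligned}
&m_p(t):=\int_0^t|k_p(t,s)|ds<\infty&&\text{for a.e. }t,\\
&\int_s^T|k_p(t,s)\zeta_t|dt<\infty&&\text{for a.e. }s,\text{ for each }\zeta\in L^{p'}(0,T).
\end{aligned}\tag{2.1}$$

This gives a meaning to (1.1) and (1.2). By Fubini's theorem it holds when $m_p$ is bounded.

We recall Grothendieck's inequalities [5]; see [10, Theorem 1.1 and Section 5] and [1]. For a real matrix $M$, let $[M]$ be the maximum of $\sum M_{ij}\alpha_i\beta_j$ over all signs $\alpha_i,\beta_j$. Let $K_G(d)$ be the least constant such that

$$\sum M_{ij}\langle v_i,u_j\rangle\le K_G(d)[M]\tag{2.2}$$

for all $M$ and all $v_i,u_j$ in the unit ball of $\mathbb R^d$. Then $K_G=\sup_dK_G(d)$ is finite, and $1.67<K_G<1.79$. If $M$ is positive semidefinite, then in every dimension

$$\sum M_{ij}\langle u_i,u_j\rangle\le\frac\pi2[M].\tag{2.3}$$

Set $\gamma_1=K_G[k_1]_1$ and $\gamma_2=\sqrt{\pi/2}\,[k_2]_2$. The next lemma shows that monotone weights cost nothing in these inequalities. It is in the spirit of exponential weighting for causal systems [4].

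**Lemma 2.1** Let $[k_p]_p<\infty$, $x\in L^\infty(0,T;\mathcal H)$ and $z\in L^{p'}(0,T;\mathcal H)$. Let $F:[0,T]\to(0,\infty)$ be continuous. Then

$$\|F^{-1}K_px\|_p\le\gamma_p\|F^{-1}x\|_\infty\qquad\text{if $F$ is nondecreasing},\tag{2.4}$$

$$\|F^{-1}K_p^*z\|_1\le\gamma_p\|F^{-1}z\|_{p'}\qquad\text{if $F$ is nonincreasing},\tag{2.5}$$

$$\int_0^T\langle K_px,z\rangle dt=\int_0^T\langle x,K_p^*z\rangle dt.\tag{2.6}$$

One may replace $\gamma_p$ by $\|m_p\|_p$. If $\mathcal H=\mathbb R^d$, one may replace $\gamma_1$ by $K_G(d)[k_1]_1$.

***Proof:*** We drop the index from $k_p,K_p,m_p$.

*The case $F=1$.* Let $x=\sum_ju_j1_{B_j}$, with disjoint $B_j$ and $\|u_j\|\le1$. For $p=1$, test $Kx$ against a function $\sum_iv_i1_{A_i}$ of the same type. The matrix $M_{ij}=\int_{A_i}K1_{B_j}dt$ satisfies $[M]\le[k]_1$, so (2.2) gives (2.4). For $p=2$, the matrix $M_{ij}=\int_0^TK1_{B_i}K1_{B_j}dt$ is positive semidefinite and $[M]\le[k]_2^2$, so (2.3) gives (2.4). A general $x$ in the unit ball is an a.e. limit of such functions. We pass to the limit by (2.1), dominated convergence and Fatou's lemma. The bound with $\|m\|_p$ is the triangle inequality.

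For $z^j=z1_{\{m\le j\}}$, identity (2.6) is Fubini's theorem. Hence $\|K^*z^j\|_1\le\gamma_p\|z\|_{p'}$. Since $K^*z^j\to K^*z$ a.e., Fatou's lemma gives (2.5).

*Duality.* Let $x^j$ equal $x$ on $\{s:\int_s^T|k(t,s)|\|z_t\|dt\le j\}$ and vanish elsewhere. For every measurable $A$, Fubini's theorem gives

$$\int_A\langle Kx^j,z\rangle dt=\int_0^T\langle x^j,K^*(1_Az)\rangle ds\longrightarrow\int_0^T\langle x,K^*(1_Az)\rangle ds.$$

By the Vitali–Hahn–Saks theorem, the functions $\langle Kx^j,z\rangle$ are uniformly integrable. They converge a.e. to $\langle Kx,z\rangle$, which proves (2.6).

*Weights.* Let $F$ be nondecreasing. On an auxiliary probability space, take a Poisson process $\Pi$ of rate one and set

$$\epsilon_t=(-1)^{\Pi(\frac12\log(F(t)/F(0)))}.$$

Then $E\epsilon_s\epsilon_t=F(s)/F(t)$ for $s\le t$. The operator with kernel $k^F(t,s)=k(t,s)F(s)/F(t)$ therefore satisfies

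$$(K^Fx)_t=E\big[\epsilon_tK(\epsilon x)_t\big]$$

for bounded scalar $x$. Minkowski's inequality gives $[k^F]_p\le[k]_p$. Since $|k^F|\le|k|$, the first step applies to $k^F$, and applying it to $x/F$ gives (2.4). If $F$ is nonincreasing, apply the unweighted form of (2.5) to $k^{1/F}$ and $z/F$. ∎

**Lemma 2.2** Let $\eta\ge0$ be absolutely continuous, $\delta>0$ and $\eta(0)\le\delta^2$. Put $F(t)=\max\{\delta,\max_{s\le t}\sqrt{\eta(s)}\}$. Then

$$\eta(t)\le\delta^2\exp\int_0^t\frac{\eta'(s)}{F(s)^2}ds.$$

***Proof:*** Let $\Phi=F^2$. The measure $d\Phi$ is carried by $\{\eta=\Phi\}$, so integration by parts gives

$$\int_0^t\frac{\eta'}{\Phi}ds=\frac{\eta(t)}{\Phi(t)}-\frac{\eta(0)}{\delta^2}+\log\frac{\Phi(t)}{\delta^2}.$$

Now use $\eta(0)\le\delta^2$ and $r-1\ge\log r$ with $r=\eta(t)/\Phi(t)$. ∎

Let $b,\sigma$ be progressively measurable and $\mathbb R^d$-valued, with $b(\cdot,0,0)\in\mathbb L^1$ and $\sigma(\cdot,0,0)\in\mathbb L^2$. Suppose that $b$ is uniformly Lipschitz in $x$ and that, for constants $\mu,L_0,L_1,L_2\ge0$,

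$$\begin{aligned}
\langle b(t,x,\tilde x)-b(t,x',\tilde x),x-x'\rangle&\le\mu|x-x'|^2,\\
|b(t,x,\tilde x)-b(t,x,\tilde x')|&\le L_1|\tilde x-\tilde x'|,\\
|\sigma(t,x,\tilde x)-\sigma(t,x',\tilde x')|&\le L_0|x-x'|+L_2|\tilde x-\tilde x'|.
\end{aligned}\tag{2.7}$$

**Theorem 2.3** If $[k_p]_p\le\lambda_p<\infty$ for $p=1,2$, then (1.1) has a unique solution in $\mathbb S^2$. The solutions starting at $x,x'\in\mathbb R^d$ satisfy $\|X_t-X'_t\|\le e^\Lambda|x-x'|$ for all $t$.

***Proof:*** *Estimate and uniqueness.* We allow additive terms from $\mathbb L^1$ in the drift and from $\mathbb L^2$ in the diffusion. Let $\hat X$ be the difference of two solutions, and let $\varphi,\psi$ be the differences of their additive terms. By Itô's formula, $\eta(t)=\|\hat X_t\|^2$ satisfies

$$\eta'\le2\mu\eta+2\|\hat X\|\big(L_1\|K_1\hat X\|+\|\varphi\|\big)+\big(L_0\|\hat X\|+L_2\|K_2\hat X\|+\|\psi\|\big)^2.$$

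Take $\delta>|\hat X_0|$ and $F$ as in Lemma 2.2. Since $\|\hat X_t\|\le F(t)$, that lemma and (2.4) give

$$\eta(t)\le\delta^2\exp\Big[2\mu T+2L_1\gamma_1+\frac{2\|\varphi\|_1}\delta+\Big(L_0\sqrt T+L_2\gamma_2+\frac{\|\psi\|_2}\delta\Big)^2\Big].$$

For $\varphi=\psi=0$, let $\delta\downarrow|\hat X_0|$ to obtain the stated estimate. In general, letting $\delta\downarrow|\hat X_0|+\|\varphi\|_1+\|\psi\|_2$ gives

$$\|\hat X\|_\infty\le C\big(|\hat X_0|+\|\varphi\|_1+\|\psi\|_2\big).\tag{2.8}$$

*Existence.* We use the method of continuation, as in [6]. For $\theta\in[0,1]$, consider the equation with coefficients $(\theta b,\theta\sigma)$ and an additive term $w\in\mathbb L^1\times\mathbb L^2$. Estimate (2.8) holds uniformly in $\theta$, and the equation is solvable for $\theta=0$.

Suppose that, for some $\theta$, it has a solution $X^w$ for every $w$. By (2.4), the map $\Gamma:X\mapsto(b(\cdot,X,K_1X),\sigma(\cdot,X,K_2X))$ is Lipschitz from the norm $\|\cdot\|_\infty$ into $\mathbb L^1\times\mathbb L^2$. Thus $w\mapsto w_0+\kappa\Gamma(X^w)$ is a contraction for $0\le\kappa\le\kappa_0$, where $\kappa_0>0$ is independent of $\theta$ and $w_0$. Its fixed point yields a solution for the parameter $\theta+\kappa$ and the additive term $w_0$. Finitely many steps reach $\theta=1$. ∎

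## 3 The adjoint equation and the maximum principle

In (1.2), let $y,z$ take values in $\mathbb R^d$. We call $(\xi,a_1,a_2,h)$ *Lipschitz data* if the following conditions hold.

- $\xi\in L^2(\mathcal F_T)$, and $a_1,a_2$ are progressively measurable $n\times d$ matrices of operator norm at most one.
- $h(t,y,z,\tilde y,\tilde z)$ is progressively measurable, and $h(\cdot,0,0,0,0)\in\mathbb L^1$.
- $h$ is uniformly Lipschitz in $y$, with one-sided constant $\mu\ge0$ as in (2.7). It is Lipschitz in $z,\tilde y,\tilde z$ with constants $L_0,L_1,L_2$.

Other bounds on $a_p$ can be absorbed into $L_p$. A *solution* is a pair $(y,z)\in\mathbb S^2\times\mathbb L^2$ for which the generator is a.s. integrable on $[0,T]$ and (1.2) holds.

**Theorem 3.1** Under (2.1), the following statements are equivalent.

(i) $[k_1]_1<\infty$ and $[k_2]_2<\infty$.

(ii) Equation (1.2) has a unique solution for all $d,n$ and all Lipschitz data.

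(iii) For some $\varepsilon>0$, the scalar equations with $h=c_t\tilde y$ and with $h=c_t\tilde z$ have unique solutions for all $\xi\in L^2(\mathcal F_T)$ and all deterministic $c,a_p$ with $|c|\le\varepsilon$ and $|a_p|\le1$.

If $[k_p]_p\le\lambda_p<\infty$, then solutions whose data differ only in the terminal value satisfy

$$\|y_t-y'_t\|\le e^\Lambda\|\xi-\xi'\|,\qquad0\le t\le T.\tag{3.1}$$

**Remark 3.2** Condition (i) cannot be expressed in terms of $|k|$. Take disjoint intervals of length $2\ell_j$, where $\ell_j=2^{-j-1}T$ and $j\ge1$. Divide each half of the $j$th interval into $4^j$ equal cells. Let $S$ be Sylvester's symmetric $\pm1$ matrix of order $4^j$, so that $S^2=4^jI$. Set $k(t,s)=j2^j\ell_j^{-1}S_{\alpha\beta}$ when $t$ is in cell $\alpha$ of the right half and $s$ is in cell $\beta$ of the left half. Set $k=0$ elsewhere.

Every row and column of $k$ is bounded, so (2.1) holds. On cell averages, the $j$th block acts as $j$ times a symmetric orthogonal matrix. Testing on eigenvectors shows that $K$ and $K^*$ are unbounded on every $L^r$, $1\le r\le\infty$. Moreover,

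$$T^{-1}[k]_1^2\le[k]_2^2\le\sum_jj^2\ell_j<\infty,\qquad\iint|k|=\sum_jj2^j\ell_j=\infty.$$

Thus (ii) holds for $k_1=k_2=k$ and fails for $k_1=k_2=|k|$.

**Lemma 3.3** Condition (i) implies (ii) and (3.1).

***Proof:*** By (2.5), the generator is a Lipschitz map into $\mathbb L^1$ for the norm $\|y\|_\infty+\|z\|_2$. Consider two solutions whose terminal values differ by $\hat\xi$ and whose generators differ by an additive term $\varphi\in\mathbb L^1$. Let $(\hat y,\hat z)$ be their difference and $\eta(t)=\|\hat y_t\|^2$. Conditional expectation is a contraction, so Itô's formula gives

$$-\eta'\le2\mu\eta+2\|\hat y\|\big(L_0\|\hat z\|+L_1\|K_1^*(a_1\hat y)\|+L_2\|K_2^*(a_2\hat z)\|+\|\varphi\|\big)-\|\hat z\|^2.\tag{3.2}$$

Fix $t$ and $\delta>\|\hat\xi\|$, and put

$$F(s)=\max\Big\{\delta,\max_{r\ge s}\|\hat y_r\|\Big\},\qquad Z^2=\int_t^T\frac{\|\hat z_s\|^2}{F(s)^2}ds.$$

On $[t,T]$, the function $K_2^*(a_2\hat z)$ depends only on $\hat z1_{[t,T]}$. Hence (2.5) yields

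$$\int_t^T\frac{-\eta'}{F^2}ds\le2\mu T+2L_1\gamma_1+\frac{2\|\varphi\|_1}\delta+2\big(L_0\sqrt T+L_2\gamma_2\big)Z-Z^2\le2\Lambda+\frac{2\|\varphi\|_1}\delta.$$

Lemma 2.2, with time reversed, gives

$$\|\hat y_t\|\le\delta\exp\big(\Lambda+\|\varphi\|_1/\delta\big).$$

For $\varphi=0$ this proves (3.1). In general, it gives $\|\hat y\|_\infty\le e^{\Lambda+1}D$, where $D=\|\hat\xi\|+\|\varphi\|_1$. Integrating (3.2) without a weight then gives $\|\hat z\|_2^2\le CD^2+CD\|\hat z\|_2$. Therefore

$$\|\hat y\|_\infty+\|\hat z\|_2\le C\big(\|\hat\xi\|+\|\varphi\|_1\big),$$

which proves uniqueness.

This estimate holds uniformly for the generators $\theta h+w$, with $\theta\in[0,1]$ and $w\in\mathbb L^1$. For $\theta=0$, martingale representation provides a solution. The continuation argument of Theorem 2.3 now gives existence for $\theta=1$. ∎

**Lemma 3.4** Condition (iii) implies $[k_2]_2<\infty$.

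***Proof:*** Fix a deterministic $c$ with $|c|\le\varepsilon$, and take $a_2=1$ and $h=c_t\tilde z$. Let $\mathcal V$ be the set of triples

$$(y,z,\varphi)\in\mathbb S^2\times\mathbb L^2\times L^0(\Omega;L^1(0,T))$$

such that $-dy=\varphi\,dt-z\,dW$ and $\varphi_t=c_tE^{\mathcal F_t}(K_2^*z)_t$. The last factor carries the topology of convergence in probability.

The linear space $\mathcal V$ is closed. Indeed, if $z^j\to z$ in $\mathbb L^2$, then along a subsequence the function $t\mapsto\sum_j\|z_t^j-z_t\|$ belongs to $L^2(0,T)$. By (2.1), $(K_2^*z^j)_t\to(K_2^*z)_t$ in $L^2(\Omega)$ for a.e. $t$. Thus both relations pass to the limit.

By (iii), the map $(y,z,\varphi)\mapsto y_T$ is a continuous linear bijection from $\mathcal V$ onto $L^2(\mathcal F_T)$. The open mapping theorem for complete metrizable vector spaces gives $|y_0|\le C\|y_T\|$ on $\mathcal V$.

Let $\zeta$ be bounded, deterministic and supported on $\{m_2\le j\}$. Then $K_2^*\zeta\in L^1$, and

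$$z=\zeta,\qquad y_t=\int_0^t\zeta_sdW_s+\int_t^Tc_s(K_2^*\zeta)_sds$$

is a solution. By Fubini's theorem,

$$\Big|\int_0^T\zeta\,K_2c\,dt\Big|=|y_0|\le C\|\zeta\|_2.$$

Since $j$ is arbitrary, $K_2c\in L^2$. Hence $K_2$ maps $L^\infty$ into $L^2$. Its graph is closed by (2.1), so it is bounded. ∎

**Lemma 3.5** Condition (iii) implies $[k_1]_1<\infty$.

***Proof:*** Write $K^*=K_1^*$ and $a=a_1$, and take $h=c_t\tilde y$. Let $\phi$ be deterministic with $|\phi|\le1$. We show that $K^*\phi\in L^1$.

*Step 1. For every $\tau$, $K^*(\phi1_{[\tau,T]})$ is integrable on $(0,\tau)$.* Take $a=\phi1_{[\tau,T]}$, $c=\varepsilon1_{[0,\tau]}\operatorname{sgn}K^*a$ and $\xi=1$. The solution equals $1$ on $[\tau,T]$. Its generator on $(0,\tau)$ is therefore $\varepsilon|K^*a|$, and this must be integrable.

*Step 2. For every $\tau>0$, $K^*\phi$ is integrable on a left neighbourhood of $\tau$.* Let $\mathcal B$ be the closed subspace of $L^\infty$ consisting of the functions that vanish on $[\tau,T]$ and have essential limit $0$ as $t\uparrow\tau$.

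Suppose that $\psi\in\mathcal B$, $|\psi|\le1$, and $K^*\psi$ is integrable on no left neighbourhood of $\tau$. Choose $0=t_0<t_1<\cdots$ increasing to $\tau$ such that

$$|\psi|\le2^{-j}\ \text{ a.e. on }[t_j,\tau],\qquad\varepsilon\int_{t_j}^{t_{j+1}}|K^*\psi|dt\ge2^{-j}.$$

There is a function $w$, vanishing after $\tau$, with $0\le w\le\varepsilon|K^*\psi|$ and $\int_{t_j}^{t_{j+1}}w\,dt=2^{-j}$. Then $y_t=\int_t^Tw\,ds$ satisfies $y\ge|\psi|$. Put $a=\psi/y$ and $c=w/K^*\psi$, with $0/0=0$. The pair $(y,0)$ is a nonzero solution with $\xi=0$, contrary to uniqueness.

It follows that $\mathcal B$ is the union of the sets

$$\mathcal C_j=\Big\{\psi\in\mathcal B:\int_{\tau(1-1/j)}^\tau|K^*\psi|dt\le j\Big\},\qquad j\ge1.$$

These sets are convex and symmetric, and they are closed by Fatou's lemma. By Baire's theorem, one of them contains a ball around $0$. Apply this to $\phi1_{[0,t]}$ and let $t\uparrow\tau$. Fatou's lemma shows that $K^*(\phi1_{[0,\tau]})$ is integrable on a left neighbourhood of $\tau$. Step 1 deals with the remaining part of $\phi$.

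*Step 3. If $\tau<T$ and $K^*\phi\in L^1(t,T)$ for all $t>\tau$, then $K^*\phi\in L^1(\tau,T)$.* On $(\tau,T]$ put

$$\bar y_t=1+\varepsilon\int_t^T|K^*\phi|ds,\qquad a=\phi/\bar y,\qquad c=\varepsilon\operatorname{sgn}K^*\phi,$$

and let $a=c=0$ elsewhere. Let $(y,z)$ be the solution with $\xi=1$. For $t>\tau$, both $(y,z)$ and $(\bar y,0)$ solve the equation on $[t,T]$. Extended to $[0,t]$ by martingale representation, both solve the equation with coefficient $c1_{[t,T]}$. Uniqueness gives $y_t=\bar y_t$. Since $y$ is continuous on $[0,T]$, the function $\bar y$ is bounded, as required.

Now let $\tau$ be the infimum of all $t$ with $K^*\phi\in L^1(t,T)$. Step 3 shows that the infimum is attained, and Step 2 shows that $\tau=0$. By the closed graph theorem, $K^*:L^\infty\to L^1$ is bounded, say by $C$. For $|x|\le1$, take $\phi=1_{\{m_1\le j\}}\operatorname{sgn}K_1x$. Fubini's theorem gives $\int_{\{m_1\le j\}}|K_1x|dt\le C$, so $[k_1]_1\le C$. ∎

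Since (ii) contains (iii), Lemmas 3.3–3.5 prove Theorem 3.1.

We turn to the control problem. Let $k$ satisfy (2.1) with $p=2$. Let $(\mathcal Lu)_t=\int_0^tl(t,s)u_sds$, where $|l|$ defines a bounded operator on $L^2$. Controls are processes in $\mathbb L^2$ with values in a closed convex subset $U$ of a Euclidean space. With $\Theta=(X,KX,u,\mathcal Lu)$, the state and the cost are

$$dX_t=b(t,\Theta_t)dt+\sigma(t,\Theta_t)dW_t,\quad X_0=x,\qquad J(u)=E\Big[\int_0^Tf(t,\Theta_t)dt+g(X_T)\Big].$$

The coefficients are measurable, and continuously differentiable in $\vartheta=(x,\tilde x,u,\tilde u)$. The derivatives of $b,\sigma$ are bounded, and $g_x$ has linear growth. We assume $|\nabla f(t,\vartheta)|\le\chi_t+C|\vartheta|$, with $\chi,b(\cdot,0),\sigma(\cdot,0)\in L^2$ and $f(\cdot,0)\in L^1$. The Hamiltonian is $H=\langle b,y\rangle+\langle\sigma,z\rangle+f$.

**Corollary 3.6** Let $[k]_2<\infty$, and let $(\bar u,\bar X)$ be optimal. With derivatives evaluated along this pair, the equation

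$$-dy_t=\big[H_x(t)+E^{\mathcal F_t}(K^*H_{\tilde x})_t\big]dt-z_tdW_t,\qquad y_T=g_x(\bar X_T),\tag{3.3}$$

has a unique solution. Moreover, $dt\otimes dP$-a.e.,

$$\big\langle H_u(t)+E^{\mathcal F_t}(\mathcal L^*H_{\tilde u})_t,\ \alpha-\bar u_t\big\rangle\ge0\qquad\text{for all }\alpha\in U.$$

***Proof:*** We have $[k]_1\le\sqrt T[k]_2$, and $\|K^*f_{\tilde x}\|_1<\infty$ by (2.5). Thus Theorems 2.3 and 3.1 apply to the state equation and to (3.3).

We follow the convex variation of [8]. Let $\beta=u-\bar u$ for a control $u$. Let $V$ solve the linearized state equation with $V_0=0$, and put $\Xi=(V,KV,\beta,\mathcal L\beta)\in\mathbb L^2$. By dominated convergence, $\bar X+\varepsilon V$ solves the state equation for $\bar u+\varepsilon\beta$ up to additive terms that are $o(\varepsilon)$ in $\mathbb L^2$. By (2.8) and (2.4), the true state $X^\varepsilon$ satisfies

$$\|X^\varepsilon-\bar X-\varepsilon V\|_\infty+\|K(X^\varepsilon-\bar X-\varepsilon V)\|_2=o(\varepsilon).$$

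Optimality, Itô's formula for $\langle y,V\rangle$ and (2.6) now give

$$0\le E\Big[\int_0^T\langle\nabla f,\Xi\rangle dt+\langle y_T,V_T\rangle\Big]=E\int_0^T\langle H_u+\mathcal L^*H_{\tilde u},\beta\rangle dt.$$

Take $\beta=1_A(\alpha-\bar u)$, with $A$ progressively measurable and $\alpha$ in a countable dense subset of $U$. ∎

**Remark 3.7** The condition on $k$ cannot be weakened. If $[k]_2=\infty$, the closed graph and Fubini argument ending Lemma 3.5 shows that $K^*\zeta\notin L^1$ for some $\zeta\in L^2$. Take $U=\mathbb R$, $X_0=0$, $b=\sigma=g=0$ and $f=\zeta_t\tilde x+u^2$. Then $\bar u=0$ is optimal. The generator of (3.3) is $K^*\zeta$, so no adjoint process exists.

## 4 Linear case

We now show that (1.3) is exact. The examples use the linear state equation

$$dX_t=\big(A_tX_t+B_1(t)(K_1X)_t\big)dt+\big(L_0X_t+B_2(t)(K_2X)_t\big)dW_t.\tag{4.1}$$

The direction of $X$ will run rapidly through nearly extremal vectors for (2.2) and (2.3), while its length changes slowly.

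**Theorem 4.1** Let $T>0$ and $\mu,L_0,L_1,L_2,\lambda_1,\lambda_2\ge0$. For every $\varepsilon>0$, there are an integer $n$ and bounded kernels with $[k_p]_p\le\lambda_p$ for which both statements below hold.

(a) There are bounded deterministic $n\times n$ coefficients, with $A+A^\top=2\mu I$ and operator norms $|B_p|\le L_p$, such that (4.1) has a solution with $|X_0|=1$ and $\|X_T\|\ge e^{\Lambda-\varepsilon}$.

(b) There are deterministic unit vectors $e_t,a_1(t),a_2(t)\in\mathbb R^n$ and a scalar $\xi$ with $\|\xi\|=1$ such that the solution of (1.2), with $d=1$ and

$$h=\mu y+L_0z+L_1\langle e_t,\tilde y\rangle+L_2\langle e_t,\tilde z\rangle,$$

satisfies $y_0\ge e^{\Lambda-\varepsilon}$.

***Proof:*** Fix $0<c_1<K_G$ and $0<c_2<\sqrt{\pi/2}$.

*Step 1. One cell.* We construct bounded kernels $q_1,q_2$ on $[0,1]^2$ and a map $\theta:[0,1]\to S^{n-1}$ such that the operators $(Q_px)_t=\int_0^1q_p(t,s)x_sds$ satisfy

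$$\|Q_p\|_{L^\infty\to L^p}=1,\qquad\int_0^1|Q_1\theta|dt>c_1,\qquad\inf_t|(Q_2\theta)_t|>c_2.\tag{4.2}$$

The operator norms here are taken on scalar functions.

By the definition of $K_G$ and convexity, there are a $\nu\times\nu$ matrix $M$ with $[M]=1$ and unit vectors $u_j$ such that $\sum_i|\sum_jM_{ij}u_j|>c_1$. These vectors can be placed in $\mathbb R^n$ for every large $n$. Put

$$q_1(t,s)=2\nu^2M_{ij},\quad\theta(s)=u_j\qquad\text{for }t\in\Big[\frac{i-1}\nu,\frac i\nu\Big),\ s\in\Big[\frac{j-1}{2\nu},\frac j{2\nu}\Big),$$

and $q_1=0$ for $s\ge\frac12$. This gives the assertions about $Q_1$.

For $Q_2$ we use Grothendieck's extremal example for (2.3); see [1]. Let $\omega:[0,1]\to S^{n-1}$ carry Lebesgue measure to the uniform measure, and let $\beta_n=\int_0^1|\omega_1(s)|ds$. Put

$$\theta(s)=\omega(2s-1),\qquad q_2(t,s)=\frac{2\sqrt n}{\beta_n}\langle\omega(t),\theta(s)\rangle\qquad\text{for }s\ge\tfrac12,$$

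and $q_2=0$ for $s<\frac12$. Rotation invariance gives

$$\int_0^1\omega\omega^\top ds=\frac In,\qquad\sup_{|x|\le1}\Big|\int_0^1\omega x\,ds\Big|=\beta_n.$$

Hence $\|Q_2\|_{L^\infty\to L^2}=1$ and $|(Q_2\theta)_t|=(\sqrt n\beta_n)^{-1}$. Since $\sqrt n\beta_n\to\sqrt{2/\pi}$, we can fix $n\ge2$ for which (4.2) holds.

Approximate $\theta$ in $L^1$ by a sphere-valued step function, and join successive values by arcs traversed in a short time. The kernels are bounded, so the strict inequalities survive. We may therefore assume that $\theta$ extends to a Lipschitz function of period one.

*Step 2. Many cells.* Let $\tau=T/N$ and $e_t=\theta(t/\tau)$. For $1\le i<N$ and $t',s'\in[0,1)$, define

$$k_p\big((i+t')\tau,(i-1+s')\tau\big)=\lambda_pT^{-1/p}\tau^{-1}q_p(t',s'),$$

and let $k_p=0$ elsewhere. These kernels are supported in $\{0<t-s<2\tau\}$, and $m_p$ is bounded uniformly in $N$. By (4.2),

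$$[k_p]_p^p\le(N-1)\tau\lambda_p^p/T\le\lambda_p^p.$$

Let $a_p(t)$ be the unit vector in the direction of $(K_pe)_t$, or a fixed unit vector where $(K_pe)_t=0$. Put $r_p(t)=L_p|(K_pe)_t|$. These functions are bounded uniformly in $N$, and

$$\int_0^Tr_1dt\ge\Big(1-\frac1N\Big)c_1L_1\lambda_1,\qquad r_2\ge\frac{c_2L_2\lambda_2}{\sqrt T}\ \text{ on }[\tau,T).\tag{4.3}$$

*Step 3. Reduction to one dimension.* Let $\rho_0=1$ and

$$d\rho_t=\big[\mu\rho_t+L_1\langle a_1(t),K_1(\rho e)_t\rangle\big]dt+\big[L_0\rho_t+L_2\langle a_2(t),K_2(\rho e)_t\rangle\big]dW_t.\tag{4.4}$$

This equation has the bounded scalar kernels $k_p(t,s)\langle a_p(t),e_s\rangle$, so it is solvable by Theorem 2.3. Since $\langle e,\dot e\rangle=0$, the process $X=\rho e$ solves (4.1) with

$$A=\mu I+\dot ee^\top-e\dot e^\top,\qquad B_p=L_p\,e\,a_p^\top.$$

In particular, Theorem 2.3 gives $\|\rho_t\|=\|X_t\|\le e^\Lambda$.

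Below, $C$ does not depend on $N$. The drift and diffusion in (4.4) are bounded in $L^2(\Omega)$ uniformly in $t$ and $N$. Thus $\|\rho_t-\rho_s\|\le C|t-s|^{1/2}$, and

$$\big\|L_p\langle a_p(t),K_p(\rho e)_t\rangle-r_p(t)\rho_t\big\|\le L_p\int_0^t|k_p(t,s)|\,\|\rho_s-\rho_t\|ds\le C\sqrt\tau.$$

Let $\bar\rho_0=1$ and $d\bar\rho=(\mu+r_1)\bar\rho\,dt+(L_0+r_2)\bar\rho\,dW$. The usual Gronwall estimate gives $\|\rho_T-\bar\rho_T\|\le C\sqrt\tau$. By (4.3),

$$\begin{aligned}
\log\|\bar\rho_T\|&=\int_0^T\Big(\mu+r_1+\frac12(L_0+r_2)^2\Big)dt\\
&\ge\mu T+\Big(1-\frac1N\Big)\Big[c_1L_1\lambda_1+\frac12\big(L_0\sqrt T+c_2L_2\lambda_2\big)^2\Big].
\end{aligned}$$

Choose $c_1,c_2$ close enough to $K_G,\sqrt{\pi/2}$, and then $N$ large. This proves (a).

*Step 4. The backward equation.* Take $\xi=\rho_T/\|\rho_T\|$ in (b). Itô's formula for $\rho y$ gives

$$\begin{aligned}
E[\rho_T\xi]-y_0={}&L_1E\int_0^T\big[\langle a_1y,K_1(\rho e)\rangle-\langle K_1^*(a_1y),\rho e\rangle\big]dt\\
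&+L_2E\int_0^T\big[\langle a_2z,K_2(\rho e)\rangle-\langle K_2^*(a_2z),\rho e\rangle\big]dt.
\end{aligned}$$

Both terms vanish by (2.6). Hence $y_0=\|\rho_T\|\ge e^{\Lambda-\varepsilon}$. ∎

**Remark 4.2** By Lemma 2.1, the upper bounds remain valid with $\|m_1\|_1$ and $\|m_2\|_2$ in place of $K_G\lambda_1$ and $\sqrt{\pi/2}\,\lambda_2$. Steps 2–4 with $n=1$ and $q_1=q_2=\theta=1$ show that these bounds are exact for nonnegative kernels.

In particular, suppose as in [8] that $k_1=k_2$, $m_p\le1$, $|a_p|\le M_2$, and $h$ has Lipschitz constant $M_1$. Taking $\lambda_p=T^{1/p}$ in the construction shows that the best constant in (3.1) for this class is

$$\exp\Big(M_1(1+M_2)T+\frac12M_1^2(1+M_2)^2T\Big).$$

Without noise, the answer for signed kernels is exact in each dimension.

**Corollary 4.3** Fix $d$. Consider (1.1) in $\mathbb R^d$ with $\sigma=0$, with $b$ deterministic as in Theorem 2.3, and with $[k_1]_1\le\lambda_1$. The best Lipschitz constant of $x\mapsto X_T$ over this class is

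$$\exp\big(\mu T+K_G(d)L_1\lambda_1\big).$$

***Proof:*** For the upper bound, use $\mathcal H=\mathbb R^d$ in the proof of Theorem 2.3. For $d\ge2$, repeat Steps 1–3 with $L_0=0$, $q_2=0$, $c_1<K_G(d)$ and $\theta$ taking values in $S^{d-1}$. The case $d=1$ is covered by Remark 4.2. ∎

Thus the coefficient of $L_1\lambda_1$ is $1$ on the line and, by Krivine's theorem $K_G(2)=\sqrt2$ [7], it is $\sqrt2$ in the plane. With noise, signed kernels are already worse than nonnegative ones when $d=n=1$.

**Proposition 4.4** There is an equation (1.2) with $d=n=1$, a bounded kernel $k_2$, $a_2=1$ and $h=c_t\tilde z$, where $c$ is progressively measurable and $|c|\le1$, such that

$$y_0>\exp\big(\tfrac12[k_2]_2^2\big)\|\xi\|.$$

***Proof:*** Let $T=7$, $I_j=[j-1,j)$ and $\delta>0$. Put $k_2=\sqrt\delta$ on $I_3\times I_1$. On the rectangles with rows $I_6,I_7$ and columns $I_2,I_4,I_5$, give $k_2$ the values

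$$\frac{\sqrt\delta}4\begin{pmatrix}2&-1&-1\\0&\sqrt3&-\sqrt3\end{pmatrix},$$

and put $k_2=0$ elsewhere. This matrix sends each sign vector to a vector of squared length $0$ or $\delta$. Hence $[k_2]_2^2=2\delta$.

Let $G=W_3-W_2$. Set $c=1$ on $I_1\cup I_2$, $c=\operatorname{sgn}G$ on $I_4$, $c=-1$ on $I_5$, and $c=0$ elsewhere. Solve $dX=K_2(cX)dW$, $X_0=1$, one interval at a time. Then $X=R:=1+\sqrt\delta G$ on $[3,5]$, and

$$\int_5^7|K_2(cX)|^2dt=\frac\delta4\big[(1+R)^2+2R(R-1)^+\big].$$

Since $E(1+R)^2=4+\delta$ and $E[R(R-1)^+]=\sqrt{\delta/(2\pi)}+\delta/2$, we obtain

$$EX_7^2=1+2\delta+\frac{\delta^{3/2}}{\sqrt{8\pi}}+\frac{\delta^2}2.$$

This exceeds $e^{2\delta}$ for small $\delta$. Take $\xi=X_7$. Itô's formula and (2.6) give $y_0=E[X_7\xi]=\|X_7\|\|\xi\|>e^\delta\|\xi\|$. ∎
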